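# Tiling and progressive image compression: the price of not knowing the number of tiles

Claude

*Autonomous unpublished manuscript*

**Index Terms:** *Image Compression, Progressive Transmission, Successive Refinement, Universal Source Coding, Forward Adaptation, Specialist Model, Reverse Water-Filling*

## Abstract

We study progressive compression of an individual $n\times n$ image under squared error. Each prefix of the bit stream is compared with reverse water-filling on the tiling of the image that is best for that prefix length. Images have at most unit energy, we allow an additive error of $n^{-20}$, and the stream has a fixed number of bits per coefficient.

For a given $k$, we construct one stream all of whose prefixes are within $O(k\log n+n^{2/3})$ bits of the best tiling by $k$ rectangles. We also construct one stream that is within $O(k\log^2 n+n^{2/3})$ bits for all $k$ at once.

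The second logarithm does not arise at a single rate or with a fixed scalar quantizer, but here it cannot be avoided. Fix $\gamma>0$ and let $k\le n^{2-\gamma}$ and $Cn^{2/3}\le\Delta_1\le k\log n$. Among all progressive codes with redundancy at most $\Delta_1$ relative to the undivided image, the least redundancy relative to $k$ rectangles is
$$\Theta\Big(k\log n\,\log\frac{2k\log n}{\Delta_1}\Big).$$
The constructions extend to arbitrary families of regions. They are not computationally efficient.

## 1 Introduction

Consider sending an $n\times n$ array of transform coefficients to a receiver who may stop listening after any number of bits. The energy of the coefficients varies from place to place, so we would like to divide the array into regions and spend bits on each region according to its energy. The best division depends on the number of bits. At a low rate it should isolate the few areas that are worth coding, and at a higher rate it should follow weaker features. A progressive code must serve all of these rates with one stream, and it cannot take back bits that it has spent.

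Lee [8] introduced the $k$-rectangular tilings as a comparison class for adaptive image compression. He fixed one scalar quantizer and $N$ probability models. Using the specialist method of Freund et al. [6], he obtained redundancy $O(k\log\frac{Nn}{k})$ for all $k$ at once, and showed that the bound survives progressive transmission. In that setting the tiling affects the code length but not the distortion. Lee pointed out that the method is not rate-distortion optimal at each stage, and that forward adaptation might allow better quantizers to be used with tilings.

In this paper we let the tiling control the quantization, and ask how much of Lee's conclusion remains. For one target rate nothing changes: describing the best tiling costs $O(k\log n)$ bits, whatever $k$ turns out to be. For progressive transmission with $O(n^2)$ bits, we prove the following.

1. If $k$ is given, one stream follows the best $k$-tiling at every rate with redundancy $O(k\log n+n^{2/3})$. The bound does not depend on how often the best tiling changes (Theorem 5).
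2. If $k$ is not given, one stream has redundancy $O(k\log^2n+n^{2/3})$ for every $k$. More generally, we can trade redundancy on simple tilings against redundancy on complex ones (Theorem 7).
3. For $k\le n^{2-\gamma}$ and redundancies above a constant times $n^{2/3}$, this trade-off is optimal up to constants among all codes (Theorem 9 and Corollary 10). In particular, no progressive code has redundancy $O(k\log n+n^{2/3})$ for all $k$.

The reason for the extra logarithm is as follows. Suppose that $k$ small regions have slightly less energy than their surroundings, so that they should receive no bits yet. Naming one of them costs about $\log n$ bits at once, while the saving accumulates slowly as the rest of the image is refined. A code that must never fall far behind the undivided image can name new regions only out of its earlier savings. The number of named regions can therefore only double at a fixed pace. During each doubling, about $\log n$ bits are wasted on every region that has not been named. Our lower bound shows that no vector quantizer escapes this argument.

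Practical embedded coders [15, 14, 9, 16] order their output by estimated or measured distortion reduction. Best-basis coders [12] choose a decomposition for one target rate. Neither comes with a guarantee relative to the best decomposition at every rate.

On the theoretical side, the Gaussian source is successively refinable [3]. No and Weissman [11] gave a rateless code that approaches its distortion-rate function at all rates, with a gap of order $\log\log T/\log T$ in dimension $T$. These results concern a single variance. Merhav [10] treats universal refinement of individual sequences in two stages, in terms of Lempel–Ziv complexity. Specialists on rectangles have also been used for online prediction [1], where there is no allocation of bits to decide. We know of no earlier bound for embedded codes against a rate-dependent tiling.

Several ingredients come from elsewhere. Our quantizer is a random tree code [7] that follows a Gaussian diffusion, as in the progressive scheme of Theis et al. [17]. Its cube-root overhead is the scale of consistent displacement in a branching random walk [5]. Overlaying regions on an existing model is the decision-list step used in multi-group learning [18]. The aim of losing almost nothing to a default while competing with other experts appears in online learning [4, 2].

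Section 2 gives the definitions. Section 3 treats a known number of tiles. Section 4 gives the upper and lower bounds for an unknown number.

## 2 Preliminaries

Let $n\ge2$, $T=n^2$ and $\epsilon=T^{-10}$. An *image* is a vector $x\in\mathbb R^T$ with $\|x\|\le1$. We write $\log$ for the logarithm to base two and $\ln$ for the natural logarithm.

### 2.1 Quantization

A *decomposition* $P$ is a list of $|P|$ orthogonal subspaces $V_i$, of dimensions $d_i\ge1$, whose sum is $\mathbb R^T$. Let $x_i$ be the projection of $x$ on $V_i$. For $b\ge0$ define
$$D_P(x,b)=\min\Big\{\sum_i\|x_i\|^2\,2^{-2b_i/d_i}\ :\ b_i\ge0,\ \sum_i b_i\le b\Big\}.$$
This is the reverse water-filling distortion for the empirical variances $\|x_i\|^2/d_i$. It is convex and nonincreasing in $b$. Suppose $X$ is a centered Gaussian vector whose covariance is a multiple of the identity on each $V_i$, with independent projections. Then $E\,D_P(X,b)$ is at most Shannon's distortion-rate function of $X$.

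### 2.2 Models for Images

A partition of the coefficients is a decomposition into coordinate subspaces. Let $\mathcal S$ be a family of sets of coefficients, called *regions*. A *$k$-tiling* is a partition into at most $k$ regions from $\mathcal S$. When $\mathcal S$ is the family of rectangles, we call it a *$k$-rectangular tiling*.

### 2.3 Progressive Transmission

An *embedded code* of length $M\ge1$ has a measurable encoder that maps each image to $M$ bits, and a decoder that maps each string of at most $M$ bits to a vector. Write $\hat x_j$ for the vector decoded from the first $j$ bits. The code has *redundancy at most $\Delta$* relative to a class of decompositions if
$$\|x-\hat x_j\|^2\le D_P(x,j-\Delta)+\epsilon \tag{1}$$
for every image $x$, every $P$ in the class, and every integer $j$ with $\Delta\le j\le M$. Thus the best $P$ may depend on both $x$ and $j$.

If (1) is required for only one $j$, then redundancy $O(k\log n)$ relative to $k$-rectangular tilings is achievable for all $k$ at once. The encoder sends a tiling, the rounded norms of its tiles and a bit allocation. It then quantizes each tile using Rogers' theorem [13], by which a ball in $\mathbb R^d$ can be covered by $O(d^{5/2}\rho^d)$ balls whose radius is smaller by a factor $\rho>1$. We use this fact only for comparison.

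### 2.4 Lagrangian Cost

For $t\ge0$ let
$$J_t(P,x)=\min_{b\ge0}\,[\,b+tD_P(x,b)\,].$$
Put $\omega=1/(2\ln2)$. The minimizing $b$ is $\sum_i\frac{d_i}{2}\log^+\frac{t\|x_i\|^2}{\omega d_i}$, which is continuous and nondecreasing in $t$. The corresponding distortion is $\sum_i\min\{\|x_i\|^2,\omega d_i/t\}$, and this is the derivative of $J_t$. Hence, for $u\le t$,
$$c(P;u,t):=J_t(P,x)-J_u(P,x)=\int_u^t\sum_i\min\Big\{\|x_i\|^2,\frac{\omega d_i}{\tau}\Big\}\,d\tau. \tag{2}$$
This quantity is at most $t-u$, and it is nondecreasing in each $\|x_i\|$.

Suppose that $j>\Delta$ and that for some $t\ge0$,
$$j+t\|x-\hat x_j\|^2\le J_t(P,x)+\Delta. \tag{3}$$
Then $t>0$, because $J_0=0$. Since $J_t(P,x)\le j-\Delta+tD_P(x,j-\Delta)$, inequality (1) follows. We will therefore work with (3).

## 3 A Known Number of Tiles

### 3.1 Refining One Decomposition

We first need a quantizer that follows $D_P$ bit by bit for a single $P$. We start with a second moment bound for random trees.

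**Lemma 1** *Let $Q$ be the law of a random sequence of length $m$. Let $F_0=1,F_1,\dots,F_m$ be a nonnegative $Q$-submartingale for its filtration, with $F_j\le\Lambda2^j$. Grow a binary tree of depth $m$ by drawing each child independently from $Q$ conditioned on its ancestors. With probability at least $1/((m+1)\Lambda)$, some leaf has $F_m>0$.*

**Proof.** Let $L_0=1$. Let $L_{j+1}=L_jF_{j+1}/E_j[F_{j+1}]$ if $L_j>0$, and $L_{j+1}=0$ otherwise, where $E_j$ conditions on the first $j$ terms. Then $L$ is a martingale and $L_j\le F_j$, so $EL_j^2\le\Lambda2^j$.

Let $W$ be the average of $L_m$ over the leaves, so that $EW=1$. Two independent uniform leaves have their last common ancestor at depth $j$ with probability at most $2^{-j}$. In that case the product of their values has mean $EL_j^2$. Hence $EW^2\le(m+1)\Lambda$, and $\Pr(W>0)\ge(EW)^2/EW^2$. $\Box$

**Lemma 2** *For each decomposition $P$, each $M\ge1$ and each $0<\delta\le1/2$, there are an integer $h=O(M^{1/3}+|P|\log(T/\delta))$ and an embedded code of length $h+M$ with the following properties. Its reproduction is zero up to and including bit $h$, and*
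$$\|r-\hat r_{h+j}\|^2\le D_P(r,j)+\delta\qquad\text{for all }\|r\|\le1\text{ and }0\le j\le M.$$

**Proof.** *Rounding.* Let $\eta=\delta/(24T)$. Round each $\|r_i\|$ up to a positive multiple of $\eta$. Round the direction of $r_i$ to an $\eta/2$-net of the unit sphere of $V_i$, of size at most $(5/\eta)^{d_i}$. Call the resulting vector $x$. Then
$$\|r-x\|\le2\eta T,\qquad D_P(x,j)\le D_P(r,j)+3\eta T.$$
If $\|x-y\|^2\le D_P(x,j)+\delta/2$, then $\|x-y\|\le2$, and so
$$\|r-y\|^2\le\|x-y\|^2+9\eta T\le D_P(r,j)+\delta.$$
It therefore suffices to code $x$ with tolerance $\delta/2$. We send the rounded norms in $O(|P|\log(T/\delta))$ bits. At most $(5/\eta)^T$ possibilities for $x$ remain.

*A diffusion.* Let $\sigma_i^2=\|x_i\|^2/d_i$ and $\theta_0=\max_i\sigma_i^2$. Lower a water level $\theta$ from $\theta_0$, and call $i$ active when $\sigma_i^2\ge\theta$. Put
$$A=\sum_{i\text{ active}}d_i,\qquad R=\sum_{i\text{ active}}\frac{d_i}2\ln\frac{\sigma_i^2}{\theta},\qquad s=\ln\frac{\theta_0}{\theta}.$$
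Then $dR=A\,ds/2$. Define $\theta_j$ by $R=j\ln2$. Since $A\ge1$, we have $\theta_{j+1}\ge\theta_j/4$.

Under the law $Q$, the component $Y_i(\theta)$ is zero while $i$ is inactive. Afterwards it is an independent standard Brownian motion in $V_i$ at time $\sigma_i^2-\theta$. Under the law $Q'$, it is instead a Brownian bridge that ends at $x_i$ when $\theta=0$. Let
$$Z=\frac12\sum_{i\text{ active}}\Big(\frac{\|x_i-Y_i\|^2}{\theta}-d_i\Big).$$
The process $Z$ starts at zero and remains continuous when a new index becomes active. Moreover,
$$\|x-Y(\theta_j)\|^2=D_P(x,j)+2\theta_jZ(\theta_j). \tag{4}$$
On paths down to level $\theta$, the density $dQ'/dQ$ is the product, over active $i$, of the ratio of the $N(0,\theta I)$ density at $x_i-Y_i$ to the $N(0,\sigma_i^2I)$ density at $x_i$. This product equals $e^{R-Z}$.

Under $Q'$, the vector $U=((x_i-Y_i)/\sqrt\theta)_{i\text{ active}}$ satisfies $dU=-U\,ds/2+dB_s$ for a Brownian motion $B$. Itô's formula gives $dZ=-Z\,ds+d\mu$, where $\mu$ is a martingale with $d\langle\mu\rangle=(A+2Z)\,ds$.

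Let $w=M^{1/3}$ and $g(z)=\cos(\pi z/2w)$. For $|z|\le w$ we have $-zg'(z)\ge0$, and hence
$$-zg'(z)+\tfrac12(A+2z)g''(z)\ge-\frac{\pi^2(A+2w)}{8w^2}\,g(z).$$
Put $\psi=\pi^2R/(4w^2)+\pi^2s/(4w)$. It follows that $e^{\psi}g(Z)$, stopped when $|Z|$ reaches $w$, is a $Q'$-submartingale. Multiplying by the density shows that
$$F=e^{\psi}g(Z)\,e^{R-Z}\,\mathbf 1\{|Z|<w\text{ so far}\}$$
is a $Q$-submartingale. At level $\theta_j$ it is at most $e^{\psi+w}2^j$.

*The code.* Let $j_0=\lceil w/\ln2\rceil$ and $\theta_{\min}=\delta/(8(T+2w))$. Let $m$ be the largest $j\le M+j_0$ with $\theta_j\ge\theta_{\min}$, or zero if there is none. Apply Lemma 1 to the pieces of path between consecutive levels $\theta_0,\dots,\theta_m$. We may take $\ln\Lambda=O(w+\log(T/\delta))$.

Draw $\lceil(m+1)\Lambda(1+T\ln(5/\eta))\rceil$ independent trees. By a union bound, there is an outcome in which every possible $x$ has a path with $|Z|<w$ throughout. Fix such trees for each list of norms.

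The encoder sends the norms, the index of the tree, and then the path. The first $j_0$ path bits count as part of the $h$ header bits. After $h+j$ bits with $j\ge1$, the decoder outputs $Y(\theta_{\min(j+j_0,m)})$.

Suppose $j+j_0\le m$. The convex function $D_P(x,\cdot)$ has slope $-2\theta_{j+j_0}\ln2$ at $j+j_0$, so (4) bounds the error by
$$D_P(x,j+j_0)+2w\theta_{j+j_0}\le D_P(x,j).$$
Otherwise $\theta_m<4\theta_{\min}$, and the error is at most $(T+2w)\theta_m\le\delta/2$. For $j=0$, the zero reproduction has error $\|r\|^2=D_P(r,0)$. $\Box$

### 3.2 Switching Between Decompositions

We now change the decomposition in mid-stream. The new decomposition may cut across the old one, so that some of its parts have already received too many bits. The next lemma shows that the cost from then on is still bounded by (2), computed on the original image.

Let $t^*=2T/\epsilon$. Fix a prefix-free naming of the decompositions that we intend to use. A *price* for $P$ is any number
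$$K\ge(\text{length of the name of }P)+C_0(M^{1/3}+|P|\log T),$$
where $C_0$ is a sufficiently large absolute constant.

A *schedule* on $[u,v]$ consists of times $u=t_0\le t_1\le\dots\le t_\ell=v$, with $\ell\ge1$, and of decompositions $P_1,\dots,P_\ell$ with prices $K_1,\dots,K_\ell$. Its *running cost* in phase $a$ at time $t\in[t_{a-1},t_a]$ is
$$\sum_{a'<a}\big[K_{a'}+c(P_{a'};t_{a'-1},t_{a'})\big]+K_a+c(P_a;t_{a-1},t).$$
Its *cost* is the running cost at the end of the last phase.

**Lemma 3** *There is a decoder with the following property. For every image $x$ and every schedule on $[0,t^*]$, there is a string of $M$ bits such that for each $j\le M$, either $\|x-\hat x_j\|^2\le\epsilon$, or $j+t\|x-\hat x_j\|^2$ is at most the running cost at some time $t$ in some phase.*

**Proof.** We code the phases in order and truncate the stream at $M$ bits. Suppose that phase $a$ begins after $j'$ bits, with reproduction $y$. Write $P=P_a$, $u=t_{a-1}$ and $\Phi=j'+u\|x-y\|^2$. Inductively, $\Phi$ is at most the cost of the earlier phases.

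Send the name of $P$ and a bit that says whether this is the last phase. Then send one flag for each subspace, saying whether $\|x_i\|<\|x_i-y_i\|$. If so, the decoder resets $y_i$ to zero. The resulting residual $r$ satisfies
$$\|r\|\le\|x-y\|\qquad\text{and}\qquad\|r_i\|\le\|x_i\|\ \text{ for all }i, \tag{5}$$
where $y$ is the reproduction before the reset. In particular $\|r\|\le1$.

Let $b(t)$ be the minimizer in the definition of $J_t(P,r)$. Send the integer $\lceil b(t_a)\rceil$, which is at most $t^*+1$. Then send the first $h+\lceil b(t_a)\rceil$ bits of the code of Lemma 2 for $r$, with $\delta=1/t^*$. The decoder adds its reproduction of $r$ to what it already has.

All of the phase except its last $\lceil b(t_a)\rceil$ bits takes at most $K_a-2$ bits. The distortion does not increase during this part, so the claim holds there with $t=u$.

After $l$ of the remaining bits, the distortion is at most $D_P(r,l)+\delta$. We choose $t\in[u,t_a]$ so that
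$$l+tD_P(r,l)\le u\|r\|^2+c(P;u,t)+1. \tag{6}$$
By (2) and (5),
$$J_t(P,r)\le J_u(P,r)+c(P;u,t)\le u\|r\|^2+c(P;u,t).$$
There are three cases.

- If $l=\lceil b(t_a)\rceil$, take $t=t_a$. The left side of (6) is at most $J_t(P,r)+1$.
- Otherwise, if $l\le b(u)$, take $t=u$. The convex function $b+uD_P(r,b)$ is nonincreasing on $[0,b(u)]$, so the left side is at most $u\|r\|^2$.
- Otherwise, take $t$ with $b(t)=l$. The left side equals $J_t(P,r)$.

Since $t\delta\le1$, inequality (6) gives
$$j+t\|x-\hat x_j\|^2\le\Phi+K_a+c(P;u,t).$$
At the end of the phase $t=t_a$, which continues the induction.

After the last phase, the distortion is at most $\omega T/t^*+\delta\le\epsilon$. Any further bits are padding. $\Box$

Let $\mathcal F$ be a finite family of decompositions with a common price $K$. Fix $u$, and let $U(t)$ be the least cost of a schedule on $[u,t]$ that uses $\mathcal F$. A single phase costs at most $K+t-u$, so only boundedly many phases need be considered and the minimum is attained. The function $U$ is nondecreasing and 1-Lipschitz, with $U(u)=K$.

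**Lemma 4** *At every time $t$, the running cost of a least-cost schedule on $[u,v]$ is at most $U(t)+K$.*

**Proof.** Otherwise, replace the part before $t$ by a least-cost schedule on $[u,t]$, and pay $K$ to re-enter the current decomposition. This would lower the total cost. $\Box$

**Theorem 5** *Let $\mathcal F$ be a finite family of decompositions, each with at most $k$ subspaces. There is an embedded code of length $M$ with redundancy*
$$O(\log|\mathcal F|+k\log n+M^{1/3})$$
*relative to $\mathcal F$. For $k$-rectangular tilings this is $O(k\log n+M^{1/3})$.*

**Proof.** Use a common price $K$ of the stated order, and code a least-cost schedule on $[0,t^*]$ by Lemma 3. For each $P\in\mathcal F$, Lemma 4 bounds the running cost by $U(t)+K\le J_t(P,x)+2K$. Now apply (3). There are at most $kn^{4k}$ tilings by at most $k$ rectangles. $\Box$

The members of $\mathcal F$ need not use the same orthonormal basis. So the theorem also gives an embedded form of best-basis coding, in which the best basis changes with the rate.

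## 4 An Unknown Number of Tiles

### 4.1 Doubling the Number of Regions

The code of Theorem 5 begins by spending about $k\log n$ bits on a tiling, which is too much if a simple tiling is best. We will instead start with a small budget, and double it only after gaining enough on the simpler models to pay for the increase.

A *painting of size $s$* is obtained by laying down at most $s$ regions of $\mathcal S$ in order, each covering the earlier ones. Its cells are the nonempty visible parts of these regions, together with the uncovered remainder if there is one. A painting is thus a partition into at most $s+1$ cells, and every $k$-tiling is a painting of size $k$.

**Lemma 6** *Let $P$ be a painting of size $s$, and let $F$ be a tiling with exactly $k\ge s$ regions. For any $u\le t$, some painting $P'$ of size $2s$ satisfies*
$$c(P';u,t)\le c(P;u,t)-\frac sk\,\big[c(P;u,t)-c(F;u,t)\big].$$

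**Proof.** For a coefficient $p$ in a cell $C$ of $P$, define
$$f_P(p,\tau)=\begin{cases}x_p^2&\text{if }\|x_C\|^2\le\omega|C|/\tau,\\ \omega/\tau&\text{otherwise.}\end{cases}$$
Define $f_F$ in the same way. By (2), $c(P;u,t)=\sum_p\int_u^tf_P(p,\tau)\,d\tau$. Also, for every subset $C'$ of a cell of $P$,
$$\min\{\|x_{C'}\|^2,\omega|C'|/\tau\}\le\sum_{p\in C'}f_P(p,\tau). \tag{7}$$

For each tile $S$ of $F$, let $g_S=\sum_{p\in S}\int_u^t(f_P-f_F)\,d\tau$. These $k$ numbers sum to $c(P;u,t)-c(F;u,t)$. Paint the $s$ tiles with the largest $g_S$ on top of $P$. Each cell of the result is either one of these tiles or a subset of a cell of $P$. By (7), the cost falls by at least the sum of the chosen $g_S$. $\Box$

**Theorem 7** *Let $\mathcal S$ be any nonempty family of regions, let $\lambda=\log(|\mathcal S|T)$, and let $B\ge M^{1/3}+\lambda$. There is one embedded code of length $M$ that, for every $k$, has redundancy*
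$$O\Big(B+k\lambda\log\Big(2+\frac{k\lambda}{B}\Big)\Big)$$
*relative to the $k$-tilings. The implied constant is absolute.*

**Proof.** Let $s_\kappa=2^\kappa\lceil B/\lambda\rceil$. A painting of size $s$ has a self-delimiting name of $O(s\lambda)$ bits. So for an absolute constant $C_1$, the number $K_\kappa=C_1s_\kappa\lambda$ is a price for every painting of size $2s_\kappa$.

We build a schedule on $[0,t^*]$ in stages $\kappa=0,1,\dots$, starting at $u_0=0$. In stage $\kappa$ define:

- $V(t)$, the minimum of $c(P;u_\kappa,t)$ over paintings $P$ of size $s_\kappa$;
- $U(t)$, the least cost of a schedule on $[u_\kappa,t]$ that uses paintings of size $2s_\kappa$ at price $K_\kappa$.

Both functions are continuous, and $U(u_\kappa)-V(u_\kappa)=K_\kappa$. Let $u_{\kappa+1}$ be the first $t\le t^*$ at which
$$U(t)=V(t)-4K_\kappa,$$
or $t^*$ if there is none. Use a least-cost schedule on $[u_\kappa,u_{\kappa+1}]$, and stop if $u_{\kappa+1}=t^*$. Since $U\ge K_\kappa$ and $V(t)\le t-u_\kappa$, every stage but the last has length at least $5K_\kappa$. So there are finitely many stages.

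By Lemma 4, the running cost incurred within stage $\kappa$ up to time $t$ is at most
$$U(t)+K_\kappa\le V(t)+2K_\kappa. \tag{8}$$
Every stage but the last has cost exactly $V(u_{\kappa+1})-4K_\kappa$.

Let $F$ be a tiling with exactly $k$ regions. Define the *excess* of stage $\kappa$ at time $t$ as its running cost minus $c(F;u_\kappa,t)$. Let $\kappa^*$ be the least $\kappa$ with $s_\kappa\ge k$.

Suppose $\kappa<\kappa^*$. Apply Lemma 6 to a painting that attains $V(t)$, and use the result as a single phase. Together with the stopping rule, this gives
$$V(t)-4K_\kappa\le U(t)\le K_\kappa+V(t)-\frac{s_\kappa}{k}\big[V(t)-c(F;u_\kappa,t)\big]$$
throughout the stage. Hence $V(t)-c(F;u_\kappa,t)\le5C_1k\lambda$. By (8), the excess is at most $7C_1k\lambda$.

Suppose $\kappa\ge\kappa^*$. Then $V(t)\le c(F;u_\kappa,t)$. So the excess is at most $2K_\kappa$ during the stage, and at most $-4K_\kappa$ when the next stage begins. Since $2K_{\kappa+1}=4K_\kappa$, each completed stage pays in advance for the next one. The total excess of these stages is therefore never more than $2K_{\kappa^*}$.

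The running cost of the whole schedule is thus always at most
$$J_t(F,x)+7C_1k\lambda\,\kappa^*+2K_{\kappa^*}.$$
We have $\kappa^*=O(\log(2+k\lambda/B))$ and $s_{\kappa^*}\le\max(s_0,2k)$. Lemma 3 and (3) finish the proof. $\Box$

### 4.2 Lower Bounds

From now on the regions are rectangles. We fix $\gamma,R>0$, and assume that
$$9\le k\le n^{2-\gamma},\qquad M\ge Rn^2,\qquad n\text{ is sufficiently large}. \tag{9}$$
Constants may depend on $\gamma$ and $R$.

Put $q=\lfloor k/9\rfloor$. A *run* is a set of consecutive coefficients in raster order. It is a disjoint union of at most three rectangles. So any $q$ disjoint runs, together with the gaps around them, give a tiling by at most $6q+3\le k$ rectangles.

**Lemma 8** *Under (9), every embedded code has redundancy $\Omega(k\log n)$ relative to the $k$-rectangular tilings.*

**Proof.** Let the redundancy be at most $\Delta$, and put $j=\lceil\Delta\rceil+3q$. If $j>M$, we are done. For each set $S$ of $q$ coefficients, consider the image $\mathbf 1_S/\sqrt q$. Isolate the members of $S$ as tiles and give each of them three bits. By (1), the error after $j$ bits is at most $1/64+\epsilon\le1/32$.

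If $S$ and $S'$ produce the same $j$ bits, their images are at squared distance at most $1/8$, so $|S'\setminus S|\le q/16$. At most $2^q(16eT/q)^{q/16}$ sets can therefore share a prefix. There are at least $(T/q)^q$ sets, so
$$j\ge\tfrac{15}{16}\,q\log(T/q)-2q.\qquad\Box$$

**Theorem 9** *Assume (9), and let $1\le\Delta_1\le k\log n$. Suppose that an embedded code has redundancy at most $\Delta_1$ relative to the tiling with one tile, and at most $\Delta_k$ relative to the $k$-rectangular tilings. Then*
$$\Delta_k=\Omega\Big(k\log n\,\log\frac{2k\log n}{\Delta_1}\Big).$$

**Proof.** We apply the code to a Gaussian source with $q$ hidden runs of slightly lower variance. Information is measured in nats.

*Step 1: the source.* Put
$$a=\lfloor(T/q)^{1/7}\rfloor,\qquad\ell=\ln a=\Theta(\log n),\qquad\eta=a^{-1/4},\qquad v=1-\eta.$$
The notation $\tilde O$ hides fixed powers of $\ell$. We may assume that $\Delta_k\le q\ell^2$, since otherwise the theorem holds. Thus $\Delta_1$ and $\Delta_k$ are both $\tilde O(q)$.

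Choose $qa^6$ disjoint runs of length $a$, called *blocks*, and divide them into $q$ groups of $a^6$. In each group $g$, choose one block $H_g$ uniformly and independently, and call it a *hole*. Given $H=(H_g)$, let $X$ have independent centered Gaussian coefficients, with variance $v$ in the holes and variance $1$ elsewhere.

Encode $X/T$, or the zero image if $\|X\|>T$, and multiply the reproductions by $T$. By (1), the expected error after $j$ bits exceeds the expectation of $D_P(X,j-\Delta)$ by at most $o(1)$. This holds for $P$ the one-tile tiling with $\Delta=\Delta_1$, and for any $k$-rectangular tiling depending on $H$ with $\Delta=\Delta_k$, provided $j\ge\max(\Delta_1,\Delta_k)$.

Let $j_1=\lfloor T\ell/(8a\eta\ln2)\rfloor$ and $\alpha=2j_1\ln2/T$. Then
$$\ell/5\le a\eta\alpha\le\ell/4,\qquad\alpha=\Theta(\ell a^{-3/4}). \tag{10}$$
Also $j_1\ge\max(\Delta_1,\Delta_k)$ and $\ell j_1\le M$. For integers $1\le i\le\ell$, let $W_i$ be the first $ij_1$ bits and $Y_i$ the corresponding reproduction. Put $Y_0=0$ and $\theta_i=e^{-i\alpha}$, and define
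$$z_i=E\Big[\frac{\|X-Y_i\|^2}{2\theta_i}-\frac{\|X\|^2}2\Big].$$

The guarantee for one tile gives
$$z_i\le\frac T2\big(2^{2\Delta_1/T}-1\big)+o(1)\le\Delta_1+1. \tag{11}$$

Next use the tiling that isolates the holes. Give the holes no bits, and spread the bits evenly over the other $T'=T-qa$ coefficients. With $y=(2\Delta_k\ln2-qai\alpha)/T'$, we get
$$z_i\le\frac{T'}2(e^y-1)+\frac{qav}{2}(e^{i\alpha}-1)+o(1).$$
Here $T'y^2$ and $qa(i\alpha)^2$ are both $\tilde O(qa^{-1/2})$. Expanding the exponentials and using (10),
$$z_i\le\Delta_k-\frac{q\ell\,i}{10}+1+\tilde O(qa^{-1/2}). \tag{12}$$

*Step 2: an information inequality.* For a random vector $G$, write
$$\|G\|_H^2=E\sum_{p\text{ in holes}}G_p^2.$$
Let $\nu_i=E[X\mid W_i,H]/v$, with $\nu_0=0$, and let $I_i=I(H;W_i)$.

Given $(W_i,H)$, consider the product distribution whose $p$th factor is $N(Y_{i,p},\theta_i)$ outside the holes and $N(v\nu_{i,p},v)$ inside them. Let $\mathcal D_i\ge0$ be the expected relative entropy of the conditional law of $X$ with respect to this product. Then $I(X;W_i\mid H)$ equals $\mathcal D_i$ plus the expected log ratio of the product density to the density of $X$ given $H$. That is,
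$$I(X;W_i\mid H)=\mathcal D_i+\frac{T'i\alpha}2-E\sum_{p\text{ not in holes}}\Big[\frac{(X_p-Y_{i,p})^2}{2\theta_i}-\frac{X_p^2}2\Big]+\frac v2\|\nu_i\|_H^2.$$
The string $W_i$ has entropy at most $Ti\alpha/2$, so $I_i+I(X;W_i\mid H)\le Ti\alpha/2$. Using $1/\theta_i\ge1+i\alpha$, we obtain
$$z_i\ge I_i+\mathcal D_i-\frac{qai\alpha}2+\frac{1+i\alpha}2\|X-Y_i\|_H^2-\frac12\|X\|_H^2+\frac v2\|\nu_i\|_H^2.$$

Conditioning on $(W_i,H)$ gives the two relations
$$\|X-Y_i\|_H^2-\|X\|_H^2+v\|\nu_i\|_H^2=\eta\|Y_i\|_H^2+v\|Y_i-\nu_i\|_H^2,$$
$$\|X-Y_i\|_H^2\ge qav-v^2\|\nu_i\|_H^2\ge qav-2\|Y_i\|_H^2-2\|Y_i-\nu_i\|_H^2.$$
Since $v/2-i\alpha\ge1/4$, it follows that
$$z_i\ge I_i+\mathcal D_i-\frac{qa\eta\,i\alpha}2+\Big(\frac\eta2-i\alpha\Big)\|Y_i\|_H^2+\frac14\|Y_i-\nu_i\|_H^2. \tag{13}$$

Combine this with (10), (11) and $i\alpha\le\eta/4$. We find
$$\mathcal D_i=\tilde O(q),\qquad\|Y_i-\nu_i\|_H^2=\tilde O(q),\qquad\|Y_i\|_H^2=\tilde O(qa^{1/4}). \tag{14}$$
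Substituting the last bound back into (13) gives
$$z_i\ge I_i-\frac\eta2\Big(qai\alpha-\|Y_i\|_H^2\Big)-\tilde O(qa^{-1/2}). \tag{15}$$
So the code can gain on the one-tile benchmark only by keeping the energy of its reproduction low in the holes.

*Step 3: few blocks can be skipped.* Let $G_i=Y_i-Y_{i-1}$, which is a function of $W_i$. Say that a block is *skipped at step $i$* if the energy of $G_i$ on it is less than $(1-\eta)a\alpha$. We claim that the expected fraction of blocks skipped at step $i$ is $O(a^{-1/2})$.

The holes form a fraction $a^{-6}$ of the blocks. So it suffices to consider a block $b$ chosen uniformly among the others. Relative entropy with respect to a product distribution is at least the sum of the relative entropies of the marginals. By (14) and Pinsker's inequality, the joint law of $(W_i,H,b,X_b)$ therefore changes by at most
$$\zeta=\tilde O(a^{-3})$$
in total variation if we replace $X_b$ by $Y_{i,b}+\sqrt{\theta_i}\,N$. Here $N$ is an independent standard Gaussian vector in $\mathbb R^a$. The same holds with $i-1$ in place of $i$, and it holds exactly when $i-1=0$.

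Let $s\in\{1/a,2/a\}$ and $u=2s/(1-2s\theta_i)$. Evaluate $E\exp(-u\|X_b-Y_{i-1,b}\|^2/2)$ using each of the two approximations. This gives
$$(1+u\theta_{i-1})^{-a/2}=(1+u\theta_i)^{-a/2}\,E\,e^{-s\|G_{i,b}\|^2}+O(\zeta).$$
Put $\sigma=\theta_{i-1}-\theta_i$, so that $(1-i\alpha)\alpha\le\sigma\le\alpha$. We have $(1+u\theta_i)^{a/2}=O(1)$ and $(1+u\theta_{i-1})/(1+u\theta_i)=1+2s\sigma$. Therefore
$$E\,e^{-s\|G_{i,b}\|^2}=(1+2s\sigma)^{-a/2}+O(\zeta)=E\,e^{-s\sigma\chi_a^2}+O(\zeta),$$
where $\chi_a^2$ is a chi-squared variable with $a$ degrees of freedom.

The two values of $s$ give the first two moments of $\xi=e^{-\|G_{i,b}\|^2/a}$. Since $e^{-x}$ is 1-Lipschitz for $x\ge0$,
$$E(\xi-e^{-\alpha})^2\le E(\sigma\chi_a^2/a-\alpha)^2+O(\zeta)\le\frac{2\alpha^2}a+(i\alpha^2)^2+O(\zeta)=O(\alpha^2/a).$$
If $b$ is skipped, then $\xi-e^{-\alpha}\ge\eta\alpha/2$. This has probability $O(1/(a\eta^2))=O(a^{-1/2})$, which proves the claim.

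*Step 4: skipping a hole costs information.* Let $N_i$ be the expected number of holes skipped at step $i$. Let $f_g$ be the expected fraction of the blocks of group $g$ that are skipped at step $i$. Apply the variational formula for mutual information to the function $(\ell/4)\mathbf 1\{H_g\text{ is skipped}\}$. It gives
$$I(H_g;W_i)\ge\frac\ell4\Pr(H_g\text{ is skipped})-\ln(1+a^{1/4}f_g).$$
The $H_g$ are independent, so $I_i\ge\sum_gI(H_g;W_i)$. By Step 3,
$$I_i\ge\frac\ell4N_i-O(qa^{-1/4}). \tag{16}$$

*Step 5: energy sent to a hole stays there.* The sequence $\nu_i$ is a martingale for the filtration generated by $(W_i,H)$. Hence
$$\|\nu_i\|_H^2=\sum_{i'\le i}\|\nu_{i'}-\nu_{i'-1}\|_H^2.$$
By (14), replacing $\nu$ by $Y$ changes each term in this identity by $\tilde O(qa^{1/8})$. Also
$$\|G_{i'}\|_H^2\ge(1-\eta)a\alpha(q-N_{i'}).$$
With $S_i=N_1+\dots+N_i$ and $S_0=0$, we conclude that
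$$\frac\eta2\Big(qai\alpha-\|Y_i\|_H^2\Big)\le\frac\ell8S_i+\tilde O(qa^{-1/8}). \tag{17}$$

*Step 6: the number of skipped holes grows slowly.* For large $n$, inequalities (15), (16) and (17) give
$$z_i\ge\frac\ell8\,(N_i-S_{i-1})-qa^{-1/9}. \tag{18}$$
Put $\Delta'=\Delta_1+1+qa^{-1/9}$. By (11) and (18), $N_i\le S_{i-1}+8\Delta'/\ell$. By induction,
$$S_i\le(2^i-1)\,\frac{8\Delta'}{\ell}.$$
Substituting into (18) gives $z_i\ge-2^{i-1}\Delta'$. Comparing with (12), we get
$$\Delta_k\ge\frac{q\ell\,i}{10}-2^i\Delta'\qquad(1\le i\le\ell).$$

Take $i=\lfloor\log(q\ell/(40\Delta'))\rfloor$. This is at most $\ell$, because $\Delta'\ge qa^{-1/9}$. If $i\ge1$, then $\Delta_k\ge q\ell\,i/20$.

Finally, $q\ell=\Theta(k\log n)$ and
$$q\ell/\Delta'\ge\tfrac13\min\{q\ell/\Delta_1,\ a^{1/9}\}.$$
Here $a$ is at least a fixed positive power of $k\log n$. So $i=\Omega(\log(2k\log n/\Delta_1))$ whenever $k\log n/\Delta_1$ exceeds a sufficiently large constant. When it does not, the theorem follows from Lemma 8. $\Box$

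### 4.3 The Optimal Trade-off

**Corollary 10** *Fix $\gamma,R>0$, and let $M=\lceil Rn^2\rceil$. There is a constant $C$ such that the following statements hold for large $n$, with constants depending only on $\gamma$ and $R$.*

1. *For $n^{2/3}\le k\le n^{2-\gamma}$, the least redundancy of an embedded code relative to the $k$-rectangular tilings is $\Theta(k\log n)$.*
2. *Let $k\le n^{2-\gamma}$ and $Cn^{2/3}\le\Delta_1\le k\log n$. Among codes with redundancy at most $\Delta_1$ relative to one tile, the least redundancy relative to the $k$-rectangular tilings is*
$$\Theta\Big(k\log n\,\log\frac{2k\log n}{\Delta_1}\Big).$$
*For each $\Delta_1$, a single code attains this order for all such $k$.*
3. *One code has redundancy $O(n^{2/3}+k\log^2n)$ for all $k$. Conversely, a code with redundancy at most $n^\beta$ relative to one tile, where $\beta\ge0$, has redundancy $\Omega(k\log^2n)$ for every $k$ with $n^{\beta+\gamma}\le k\le n^{2-\gamma}$.*

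**Proof.** For rectangles, $\lambda=\Theta(\log n)$. Part 1 follows from Theorem 5 and Lemma 8. For part 2, use Theorem 7 with $B$ a small constant multiple of $\Delta_1$, together with Theorem 9. For part 3, use Theorem 7 with $B=M^{1/3}+\lambda$, and Theorem 9 with $\Delta_1=n^\beta$. $\Box$

## 5 Discussion

The lower bound does not conflict with the progressive result of Lee [8]. With a fixed scalar quantizer, the symbols to be sent in each layer do not depend on the tiling, and a model can be learned from them at the decoder. Here the tiling decides which coefficients deserve bits at all. Bits spent on a coefficient too early are lost to the rest of the image until the water level reaches it.

We have bounded code lengths and not running times. The trees of Lemma 2 are large, and the schedules are found by exhaustive search. The term $M^{1/3}$ enters only through Lemma 2, and we have not studied the trade-off for $\Delta_1$ below that order. Our benchmark uses only the energy of each tile. Benchmarks that also use the shape of the coefficient distribution, such as generalized Gaussian models, are not covered.

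## 6 Conclusions

For individual images under squared error, one embedded stream of $O(n^2)$ bits can follow reverse water-filling on the best tiling at every rate. If the number $k$ of rectangles is given, the redundancy is $O(k\log n+n^{2/3})$. If it is not, the redundancy $O(k\log^2n+n^{2/3})$ is achievable for all $k$ together. For $n^{2/3+\gamma}\le k\le n^{2-\gamma}$, the additional logarithm is necessary for any code that has redundancy $O(n^{2/3})$ relative to the undivided image. In this range, adaptation to the number of tiles and progressive transmission each cost only a constant factor separately, but together they cost a factor of order $\log n$.

## References

[1] S. Chatterjee and S. Goswami. Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587, 2022.

[2] A. Daniely and Y. Mansour. Competitive ratio vs regret minimization: achieving the best of both worlds. In *Algorithmic Learning Theory*, 2019.

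[3] W. Equitz and T. Cover. Successive refinement of information. *IEEE Transactions on Information Theory*, 37(2):269–275, 1991.

[4] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72:21–37, 2008.

[5] M. Fang and O. Zeitouni. Consistent minimal displacement of branching random walks. *Electronic Communications in Probability*, 15:106–118, 2010.

[6] Y. Freund, R. E. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. In *Proceedings of the Twenty-Ninth Annual ACM Symposium on the Theory of Computing*, 1997.

[7] F. Jelinek. Tree encoding of memoryless time-discrete sources with a fidelity criterion. *IEEE Transactions on Information Theory*, 15(5):584–590, 1969.

[8] W. S. Lee. Tiling and adaptive image compression. *IEEE Transactions on Information Theory*, 46(5), 2000.

[9] J. Li and S. Lei. An embedded still image coder with rate-distortion optimization. *IEEE Transactions on Image Processing*, 8(7):913–924, 1999.

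[10] N. Merhav. Universal random coding for successive refinement of individual sequences based on Lempel-Ziv complexity. arXiv:2608.24355, 2026.

[11] A. No and T. Weissman. Rateless lossy compression via the extremes. arXiv:1406.6730, 2014.

[12] K. Ramchandran and M. Vetterli. Best wavelet packet bases in a rate-distortion sense. *IEEE Transactions on Image Processing*, 2(2):160–175, 1993.

[13] C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10:157–164, 1963.

[14] A. Said and W. A. Pearlman. A new, fast, and efficient image codec based on set partitioning in hierarchical trees. *IEEE Transactions on Circuits and Systems for Video Technology*, 6(3):243–250, 1996.

[15] J. M. Shapiro. Embedded image coding using zerotrees of wavelet coefficients. *IEEE Transactions on Signal Processing*, 41(12):3445–3462, 1993.

[16] D. Taubman. High performance scalable image compression with EBCOT. *IEEE Transactions on Image Processing*, 9(7):1158–1170, 2000.

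[17] L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.

[18] C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *International Conference on Machine Learning*, 2022.
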